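\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\post}{\pi_{\text{post}}}
\newcommand{\marg}{\pi_{\text{marg}}}
\newcommand{\joint}{\pi_{\text{joint}}}

\title{\bf Completeness of Simulation-Based Calibration Checking:\\
A Short Proof by Ranking the Prior Draw Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based calibration checking (SBC) tests a computed posterior by ranking simulated parameter values within it. Modr\'ak et al.\ proved that SBC is complete: when the test quantity is the ratio of the correct to the computed density, the ranks are uniform exactly when the computed posterior is correct almost everywhere. We give a simpler proof of this theorem, with no restriction on ties or supports. Each prior draw is ranked twice, once within the computed posterior and once within the correct one. The first rank is never below the second, and the second has mean $1/2$, so uniformity of the first forces them to coincide. The proof needs no quantile functions, no separate analysis of ties, and no formula for the area under a ROC curve. It uses only whether the ratio exceeds one, and so it also covers the density difference and a binary test quantity. We show that all three remain complete with a single posterior draw per simulation.
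\end{abstract}

\section{Introduction}

Simulation-based calibration checking (SBC; \citealp{cook,talts}) looks for errors in Bayesian computation by fitting a model to datasets simulated from that same model. In the variant of \citet{modrak}, the simulated parameter is ranked within the computed posterior according to a test quantity that may depend on the data, and ties are broken at random.

We fix a model with parameter space $\Theta$ and data space $Y$, whose joint density factors in two ways:
\begin{equation}
\joint(y,\theta)=\pi_{\text{prior}}(\theta)\,\pi_{\text{obs}}(y|\theta)=\marg(y)\,\post(\theta|y).
\label{eq:joint}
\end{equation}
A program meant to compute $\post(\theta|y)$ returns some density $\phi(\theta|y)$. The question is whether the ranks can always reveal a difference between the two.

\subsection{Self-consistency and completeness}

A simulation draws $\tilde\theta$ from the prior and then $y$ from the observation model. By \eqref{eq:joint}, once $y$ is given, $\tilde\theta$ is itself a draw from the correct posterior. Its rank should therefore be uniform if the program is right.

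The converse is delicate because SBC pools ranks over datasets, so errors for different $y$ can cancel. The central result of \citet[Theorem~6]{modrak} is that the test quantity $\post/\phi$ admits no such cancellation. Every incorrect posterior is thus exposed by some test quantity.

\subsection{Proposed proof}

We never compute the distribution of the rank. Instead, within each simulation, we compare it with the rank that the correct posterior would give to the same draw, using the same test quantity and the same tie-breaking variable. The difference of the two ranks is the integral of a nonnegative function. If SBC passes, this difference has mean zero, and the theorem follows.

Section~\ref{sec:related} reviews earlier arguments, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} compares the proofs. Appendix~A contains the complete proofs and Appendix~B two examples.

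\section{Related work}
\label{sec:related}

Earlier arguments study either the whole distribution of the rank or only its mean. We borrow from both kinds.

\subsection{Quantile functions}

The closest work is the original proof of \citet{modrak}. It begins by showing that the CDF of the density ratio under $\phi$ lies above its CDF under $\post$. It then passes to quantile functions and composes them with CDFs to bound the CDF of the rank. This takes an inversion lemma when there are no ties (their Lemma~2). With ties it takes an explicit formula for the rank CDF (their Lemma~3) and an interpolation argument along its linear segments. Our comparison of ranks is a version of their opening inequality, evaluated at the prior draw and with tie-breaking included. We do without the later steps.

\subsection{Mean ranks}

Detecting a discrepancy through the mean rank is an established idea. \citet[Corollary~3.5 and Theorem~3.6]{saad} use it for two distributions on a countable set, ordered by the difference of their probabilities. \citet{hu} use it for conformal ranks of a conditional density ratio, and \citet{bansal} apply that framework to posterior validation.

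For a density ratio, the mean rank is the area under the optimal receiver operating characteristic (ROC) curve. \citet{torgersen}, as reported by \citet{reid}, expresses this area for distributions $P,Q$ through the total variation distance between $P\times Q$ and $Q\times P$. \citet[Proposition~2.1]{cai} bound it in terms of the distance between $P$ and $Q$; see also \citet{chen}. These results are not stated for SBC, but applying them for each $y$ gives another proof of completeness. That is the shortest route through earlier work that we know, and we compare with it in Section~\ref{sec:comparison}.

\subsection{Miscellaneous}

Reading an inequality off the sign of a weight times a difference of densities is the device of \citet{neyman}. The randomized rank under the correct distribution is known as the distributional transform and is uniform \citep{ruschendorf}. We need only its mean, which we derive. Our contribution is to combine these ingredients by coupling the two ranks, and to identify how little of the density ratio the argument uses.

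\section{Theoretical results}
\label{sec:theory}

Each theorem is followed by an informal explanation and proved in Appendix~A. Densities are jointly measurable and taken with respect to $\sigma$-finite measures $\dd\theta$ and $\dd y$, so discrete, continuous and mixed models are all included.

\begin{definition}[Posterior family, test quantity]
A \emph{posterior family} $\phi$ consists of a probability density $\phi(\cdot|y)$ on $\Theta$ for each $y$. We call it \emph{correct} if
\begin{equation}
\int_Y \dd y\int_\Theta \dd\theta\;\joint(y,\theta)\,\I\left[\post(\theta|y)\neq\phi(\theta|y)\right]=0.
\label{eq:correct}
\end{equation}
A \emph{test quantity} is a measurable map $f:\Theta\times Y\to[-\infty,\infty]$.
\end{definition}

\begin{definition}[Continuous rank, continuous SBC]
\label{def:rank}
Let $(y,\tilde\theta)\sim\joint$, and let $U\sim\mathrm{uniform}(0,1)$ be independent of them. The \emph{continuous rank} for a test quantity $f$ is
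\[
R_\phi:=\int_\Theta\dd\theta\;w(\theta)\,\phi(\theta|y),
\qquad
w(\theta):=\begin{cases}
1 & f(\theta,y)<f(\tilde\theta,y)\\
1-U & f(\theta,y)=f(\tilde\theta,y)\\
0 & f(\theta,y)>f(\tilde\theta,y).
\end{cases}
\]
The family $\phi$ \emph{passes continuous SBC w.r.t.\ $f$} if $R_\phi$ is uniform on $[0,1]$.
\end{definition}

This is the definition of \citet{modrak}, written with random variables. Their rank is $C_{\phi,f}-UD_{\phi,f}$, where $C_{\phi,f}$ and $D_{\phi,f}$ are the masses that $\phi(\cdot|y)$ gives to $\{f\le f(\tilde\theta,y)\}$ and $\{f=f(\tilde\theta,y)\}$. This equals $R_\phi$. Their condition $\int_Y\dd y\,q_{\phi,f}(x|y)\marg(y)=x$ reads $\Pr(R_\phi\le x)=x$.

\subsection{Completeness}

We allow either density to vanish, setting $a/0:=\infty$ for $a>0$ and $0/0:=1$. The second convention is immaterial, as it concerns a set to which neither density gives mass.

\begin{theorem}[Density ratio; Modr\'ak et al., Theorem~6]
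\label{th:ratio}
Let $\phi$ be any posterior family and $g(\theta,y):=\post(\theta|y)/\phi(\theta|y)$. Passing continuous SBC w.r.t.\ $g$ is equivalent to correctness of $\phi$ in the sense of \eqref{eq:correct}.
\end{theorem}

Sorting by $g$ puts the points that the program underweights at the top. If the prior draw is not such a point, then none lies below it, so the program places at least the correct mass below the draw. If it is such a point, then so is everything above it, and the program places too little mass above the draw. Both errors push the rank upward, so they cannot cancel.

\subsection{Other test quantities and finite samples}

The explanation just given uses a single property of $g$.

\begin{definition}[Separating test quantity]
A test quantity $f$ is \emph{separating} for $\phi$ if, for all $y,\theta,\theta'$,
\[
\post(\theta|y)\le\phi(\theta|y)\ \text{ and }\ \post(\theta'|y)>\phi(\theta'|y)
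\quad\Longrightarrow\quad f(\theta,y)<f(\theta',y).
\]
\end{definition}

\begin{definition}[Sample rank, sample SBC]
Given $(y,\tilde\theta)\sim\joint$, draw $\theta_1,\dots,\theta_M$ independently from $\phi(\cdot|y)$. Let $N_{\mathtt{less}}$ and $N_{\mathtt{equals}}$ count the draws with $f(\theta_m,y)$ less than and equal to $f(\tilde\theta,y)$, respectively. The \emph{sample rank} is $N_{\mathtt{total}}:=N_{\mathtt{less}}+K$, with $K$ chosen uniformly from $\{0,\dots,N_{\mathtt{equals}}\}$. The family $\phi$ \emph{passes $M$-sample SBC w.r.t.\ $f$} if $N_{\mathtt{total}}$ is uniform on $\{0,\dots,M\}$.
\end{definition}

\begin{theorem}[Excess mean rank]
\label{th:mean}
Let $f$ be separating for $\phi$, and let $\delta(y):=\frac12\int_\Theta\dd\theta\,\lvert\post(\theta|y)-\phi(\theta|y)\rvert$. For every $M\ge1$,
\[
\frac{\E N_{\mathtt{total}}}{M}=\E R_\phi\ \ge\ \frac12+\frac12\,\E\left[\delta(y)^2\right].
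\]
\end{theorem}

An error in total variation therefore shows up in the average rank, whatever the number of posterior draws. Example~\ref{ex:sharp} shows that the bound is attained.

\begin{corollary*}
Let $f$ be $\post/\phi$, $\post-\phi$ or $\I[\post>\phi]$, and fix any $M\ge1$. Then correctness of $\phi$, passing continuous SBC w.r.t.\ $f$, and passing $M$-sample SBC w.r.t.\ $f$ are equivalent.
\end{corollary*}

For the difference $\post-\phi$, this carries Theorem~3.6 of \citet{saad} over to general parameter spaces and to ranks pooled over data.

\section{Conclusions}
\label{sec:conclusions}

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

Relative to \citet{modrak}, the proof removes the quantile functions, both supporting lemmas, and the interpolation across ties. Ties need no attention in the comparison of ranks because the weight of a tied point lies in $[0,1]$.

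The ROC route is closer to ours in length, but it still has to evaluate the mean rank of an incorrect posterior. One writes that mean as a double integral, cross-multiplies the ratios (treating zeros of the densities separately), and symmetrizes to reach
\begin{equation}
\E[R_\phi\,|\,y]-\frac12=\frac14\int_\Theta\dd\theta\int_\Theta\dd\theta'\,
\bigl\lvert\post(\theta|y)\phi(\theta'|y)-\post(\theta'|y)\phi(\theta|y)\bigr\rvert.
\label{eq:roc}
\end{equation}
One then integrates out a variable to return from product densities to the original ones. Our proof of Theorem~\ref{th:ratio} evaluates a mean rank only for the correct posterior, where symmetry gives $1/2$ at once. The sign of one integrand replaces the rest. It also uses strictly less about the test quantity: \eqref{eq:roc} depends on the full ordering by the ratio and can fail for separating quantities (Example~\ref{ex:sharp}).

\subsection{Limitations}

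For the ratio itself, \eqref{eq:roc} gives a bound linear in $\delta$, which is better than the general quadratic bound of Theorem~\ref{th:mean}. All three quantities in the corollary depend on the unknown correct posterior, so they describe what SBC can detect in principle. For test statistics learned from simulations, see \citet{yao}. Finally, the results concern the exact distribution of the ranks, and a small discrepancy may take many simulations to observe.

\section*{Appendix A: Proofs}

The proofs use none of the cited results. We abbreviate $p(\theta):=\post(\theta|y)$ and $\phi(\theta):=\phi(\theta|y)$. ``Almost every'' refers to $\marg$ for $y$ and to $\dd\theta$ for $\theta$. Let $A$ be the event $p(\tilde\theta)>\phi(\tilde\theta)$.

\begin{proof}[Proof of Theorem~\ref{th:ratio} (Density ratio)]
Correctness clearly implies $\Pr(A)=0$. Conversely, let $\Pr(A)=0$. Since $p$ is positive on $\{p>\phi\}$, that set has measure zero for almost every $y$. As both densities integrate to one, $p=\phi$ almost everywhere for such $y$. Hence $\phi$ is correct and $g=1$ almost everywhere, so almost surely $R_\phi=1-U$, which is uniform. It remains to show that uniformity of $R_\phi$ forces $\Pr(A)=0$.

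Take the weight $w$ of Definition~\ref{def:rank} for $f=g$, and use it to define a second rank, $R_p:=\int_\Theta\dd\theta\,w\,p$. Given $y$, the prior draw $\tilde\theta$ and a fresh draw $\theta\sim p$ are independent and identically distributed, so
\begin{equation}
\E R_p=\Pr\bigl(g(\theta,y)<g(\tilde\theta,y)\bigr)+\tfrac12\Pr\bigl(g(\theta,y)=g(\tilde\theta,y)\bigr)=\tfrac12.
\label{eq:half}
\end{equation}

Because $p$ and $\phi$ have the same integral,
\begin{equation}
R_\phi-R_p=\int_\Theta\dd\theta\;w\,(\phi-p)=\int_\Theta\dd\theta\;(1-w)\,(p-\phi).
\label{eq:gap}
\end{equation}
Now $g>1$ exactly where $p>\phi$, which gives two cases.
\begin{enumerate}
\item Outside $A$, we have $w=0$ wherever $p>\phi$. The first integral in \eqref{eq:gap} is therefore nonnegative.
\item On $A$, we have $w=1$ wherever $p\le\phi$. The second integral is therefore nonnegative. It is zero only if $w=1$ almost everywhere, in which case $R_\phi=1$.
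\end{enumerate}

Suppose $R_\phi$ is uniform. Then $\Pr(R_\phi=1)=0$, so $R_\phi-R_p$ is nonnegative, and almost surely positive on $A$. By \eqref{eq:half} its mean is $\frac12-\frac12=0$. Hence $\Pr(A)=0$.
\end{proof}

This completes the proof of the main theorem. The rest of the appendix concerns the extensions.

\begin{proof}[Proof of Theorem~\ref{th:mean} (Excess mean rank)]
Build $w$ and $R_p$ from $f$. Equations \eqref{eq:half} and \eqref{eq:gap} hold for any test quantity, and the statements about $w$ that open cases 1 and 2 are the definition of a separating one. Averaging $w(\theta)$ over $U$ gives
\[
k(\theta,\tilde\theta):=\I\bigl[f(\theta,y)<f(\tilde\theta,y)\bigr]+\tfrac12\,\I\bigl[f(\theta,y)=f(\tilde\theta,y)\bigr],
\qquad k(\theta,\tilde\theta)+k(\tilde\theta,\theta)=1.
\]
Since $K$ has conditional mean $N_{\mathtt{equals}}/2$,
\[
\E N_{\mathtt{total}}=\sum_{m=1}^M\E\,k(\theta_m,\tilde\theta)=M\,\E R_\phi.
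\]

For the inequality, let $h:=\max\{p-\phi,0\}$, whose integral is $\delta(y)$. The difference $R_\phi-R_p$ is nonnegative, and by case 2 it equals $\int_\Theta\dd\theta\,(1-w)h$ whenever $h(\tilde\theta)>0$. Given $y$, the draw $\tilde\theta$ has density $p\ge h$. Therefore
\[
\E[R_\phi-R_p\,|\,y]\ \ge\ \int_\Theta\dd\tilde\theta\int_\Theta\dd\theta\;h(\tilde\theta)\,h(\theta)\,\bigl(1-k(\theta,\tilde\theta)\bigr)=\tfrac12\,\delta(y)^2,
\]
where the last step averages the integral with its copy in which $\theta$ and $\tilde\theta$ are exchanged. Taking the expectation over $y$ and using $\E R_p=\frac12$ gives the bound.
\end{proof}

\begin{proof}[Proof of the corollary]
The three quantities are separating, since they exceed $1$, $0$ and $0$, respectively, exactly where $p>\phi$. Passing either check gives $\E R_\phi=\frac12$ by the equality in Theorem~\ref{th:mean}. The inequality then gives $\delta(y)=0$ for almost every $y$, so $\phi$ is correct.

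If $\phi$ is correct, the first paragraph of the proof of Theorem~\ref{th:ratio} shows that $p=\phi$ almost everywhere for almost every $y$. Each of the three quantities is then constant almost everywhere. Thus, almost surely, $R_\phi=1-U$, $N_{\mathtt{less}}=0$ and $N_{\mathtt{equals}}=M$, and both ranks are uniform.
\end{proof}

\section*{Appendix B: The two ranks in simple models}

\begin{example}[Posterior equal to the prior]
Take the model from Appendix~B of \citet{modrak}, with a uniform prior on $[0,1]$ and one Bernoulli observation, and let the program return the prior. Then $g(\theta,1)=2\theta$ and $g(\theta,0)=2(1-\theta)$. Put $t:=g(\tilde\theta,y)/2$, which has density $2t$ on $[0,1]$ for either value of $y$. The two ranks are
\[
R_\phi=t,\qquad R_p=t^2.
\]
The first exceeds the second almost surely, and their means are $\frac23$ and $\frac12$.
\end{example}

\begin{example}[Equality in Theorem~\ref{th:mean}]
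\label{ex:sharp}
Let $Y$ be a single point, $\Theta=\{1,2,3\}$ and $0<\delta<1$. Take $p=(1-\delta,\,0,\,\delta)$ and $\phi=(1-\delta,\,\delta,\,0)$, which are at total variation distance $\delta$. The quantity $f(\theta,y)=\theta$ is separating, and
\[
\E R_\phi=(1-\delta)\cdot\frac{1-\delta}{2}+\delta\cdot1=\frac12+\frac{\delta^2}{2}.
\]
The right side of \eqref{eq:roc} is $\delta-\delta^2/2$, which exceeds $\delta^2/2$. That identity therefore fails for this $f$, while the comparison of ranks applies unchanged.
\end{example}

\end{document}
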